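# Queue-Based Random Access with Linear or Super-Linear Activity Functions: Cographs and Maximum Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the interference graphs on which aggressive queue-based random-access algorithms achieve maximum stability. Ghaderi, Borst and Whiting showed that one six-node network is unstable near full load when a node with $x$ packets releases the medium with probability $o(x^{-\gamma})$, $\gamma>1$. We assume that activation rates are bounded away from zero and infinity, and that release probabilities are either $o(1/x)$ at all nodes or of exact order $1/x$ at all nodes. We prove that maximum stability then holds if and only if the graph is a cograph, that is, has no induced path on four nodes. For release probabilities $O(x^{-\gamma})$ with $\gamma>1$, every other graph is transient for some traffic vector of load below $0.93$. The exponent in the characterization is sharp, since the four-node path is maximally stable for release probabilities of exact order $x^{-\gamma}$, $0<\gamma<1$. We also extend the six-node result to release probabilities $O(1/x)$.

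## I. Introduction

In a random-access network, each node decides for itself when to transmit, subject to the rule that it stays silent while an interfering node is active. Despite the lack of coordination, such networks can support any traffic that a centralized scheduler can support, provided the access parameters are suitably adapted [13]. This property is called maximum stability. One way to achieve it is to let a node hold the medium longer when its queue is longer [12], [15], [17]. The guarantees in these papers require holding times that grow more slowly than any power of the queue length, whereas delay considerations favor faster growth [2].

The extreme case is the random-capture scheme, in which a node transmits until it is empty. Feuillet, Proutière and Robert [10] analyzed this scheme on simple topologies and conjectured that it is maximally stable on every graph. Ghaderi, Borst and Whiting [11] disproved the conjecture. Their main theorem states that the six-node *broken-diamond network* is transient for a family of traffic vectors of load close to 1, when the release probability is $o(x^{-\gamma})$ with $\gamma>1$. They also argued informally that complete partite graphs remain stable and that certain further graphs do not. Later work on polynomial rules has addressed fluid limits for small exponents [4], heavy traffic on complete graphs [5], and transition times on bipartite graphs [1]. To our knowledge, the graphs that tolerate aggressive rules have not been identified.

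In this paper we identify them, assuming throughout that activation rates are bounded away from zero and infinity. If the release probabilities are all $o(1/x)$, or all of exact order $1/x$, then *the network is maximally stable if and only if its interference graph has no induced path on four nodes* (Theorem 4). Graphs with this property are called cographs [6], and can be recognized in linear time [7].

The stability half of this statement holds for all release probabilities that tend to zero. The instability half covers the broken diamond and every connected graph of diameter at least three. For the release probabilities considered in [11], it gives transience at a load below $0.93$ on every graph that is not a cograph. In particular, the smallest counterexample to the conjecture in [10] is the four-node path.

Two further results complete the picture. First, we extend the theorem of [11], for its own traffic vectors, to release probabilities $O(1/x)$, and we need this bound at only two of the six nodes. Second, we show that the four-node path is maximally stable for release probabilities of exact order $x^{-\gamma}$ with $0<\gamma<1$. Among power laws, the characterization is therefore valid precisely for $\gamma\ge1$.

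Several ingredients come from earlier work. Our Lyapunov function for cographs generalizes the one proposed in [11] for complete partite graphs, and the sample-path properties in Appendix A are pre-limit versions of the sawtooth and no-idling properties found there. Proving transience by following an expanding cycle goes back to work on multiclass networks [3], [16]. Our treatment of the broken diamond uses the inefficient schedule discovered in [11] and, as in [11], [14], a supermartingale built from an inverse power of the workload.

Section II describes the model, and Section III proves stability for cographs. Section IV exhibits an expanding cycle on the four-node path. Section V derives the instability results and the characterization, and Section VI treats exponents below 1. Section VII lists some remaining questions. The longer proofs are given in the appendices.

## II. Model description

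*Network and traffic*

We use the model of [11]. The interference graph $G=(V,E)$ has $N$ nodes, and the set $U(t)$ of nodes active at time $t$ is an independent set. Node $i$ has Poisson arrivals of rate $\lambda_i>0$, exponential transmission times of rate $\mu_i$, and traffic intensity $\rho_i=\lambda_i/\mu_i\le1$. Its queue length is $X_i(t)$, and its *workload* is $Z_i(t)=X_i(t)/\mu_i$. We write $\|\cdot\|$ for the $L_1$-norm.

Let $\mathcal C$ be the convex hull of the incidence vectors of the independent sets. The *load* of a traffic vector $(\rho_i)$ is the least $s$ for which it belongs to $s\,\mathcal C$. The load is at least the total intensity of any clique. Adding traffic of total intensity $\eta$ raises it by at most $\eta$.

*Access mechanism*

A node is *eligible* when it is nonempty and inactive and has no active neighbor. An eligible node $i$ activates at rate $f_i(X_i)$. We assume throughout that
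$$0<\nu\le f_i(x)\le\bar\nu<\infty\qquad(x\ge1).$$
When node $i$ completes a transmission at time $t$, it releases the medium with probability $\psi_i(X_i(t^-))$, where $\psi_i(1)=1$. Otherwise it continues with its next packet. Random capture is the case $\psi_i(x)=0$ for $x\ge2$.

We write $\psi_i(x)\asymp x^{-\gamma}$ if $k_1x^{-\gamma}\le\psi_i(x)\le k_2x^{-\gamma}$ for all $x\ge1$ and some $k_1,k_2>0$. The activity function $f_i/\psi_i$ is called *super-linear* if $\psi_i(x)=o(1/x)$, and *linear* if $\psi_i(x)\asymp1/x$.

*Network dynamics*

The process $Y=(U,X)$ is an irreducible Markov process on the states in which all active nodes are nonempty. Its total transition rate is at most $\beta=\sum_i(2\mu_i+\bar\nu)$. The network is *maximally stable* if $Y$ is positive recurrent for all positive arrival rates of load less than 1. If $Y$ is transient, then $\|X(t)\|\to\infty$ almost surely from every initial state.

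Let $I_i(t)$ be the time that node $i$ is active in $[0,t]$. Then
$$Z_i(t)=Z_i(0)+\rho_it-I_i(t)+M_i(t),\tag{1}$$
where $M_i$ is a martingale with bounded jumps and bounded jump rate. Standard Poisson estimates give, for fixed $H,\xi>0$,
$$\mathbb E|M_i(t)|\le C\sqrt t,\qquad \mathbb P\Big\{\max_i\sup_{t\le HR}|M_i(t)|>\xi R\Big\}\le Ce^{-R/C},\tag{2}$$
uniformly in the initial state and the traffic vector. The letter $C$ denotes a constant that may change from line to line.

We use the following form of Foster's criterion [9, Theorem 2.2.4], applied to $Y$ at integer times. Suppose there are a function $L\ge0$, positive integers $T(y)$ and a constant $\alpha>0$ such that $\mathbb E_yL(Y(T(y)))$ is always finite and
$$\mathbb E_yL(Y(T(y)))-L(y)\le-\alpha T(y)\tag{3}$$
for all but finitely many states $y$. Then $Y$ is positive recurrent.

## III. Stability results for cographs

Cographs are efficient because a maximal schedule cannot miss a maximal clique [6]. We need this fact in the following form.

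**Lemma 1.** *Let $A$ be a nonempty independent set in a cograph. Let $K$ be a clique, each node of which has a neighbor in $A$. Then some node of $A$ is adjacent to all of $K$.*

*Proof.* Choose $i\in A$ with the most neighbors in $K$, and suppose that $k\in K$ is not adjacent to $i$. Let $j\in A$ be adjacent to $k$. By the choice of $i$, some $l\in K$ is adjacent to $i$ but not to $j$. Then $i,l,k,j$ is an induced path, a contradiction. ∎

**Theorem 1.** *If $G$ is a cograph and $\psi_i(x)\to0$ as $x\to\infty$ for every $i$, then the network is maximally stable.*

*Proof.* We show by induction on $N$ that $Y$ is positive recurrent if every clique has total intensity at most $1-\epsilon$, where $\epsilon>0$. The case $N=0$ is trivial. Let
$$L(t)=\max_{K\text{ clique}}\ \sum_{i\in K}Z_i(t).$$

Suppose that $Y$ is not positive recurrent. By (3), there are initial states $y_n$, with total queue length tending to infinity, such that
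$$\mathbb E_{y_n}[L(T)-L(0)]>-1\qquad\text{for }T=1,\dots,n.\tag{4}$$
Along a subsequence, the initial queue lengths tend to infinity on a nonempty set $V_\infty$ and are constant outside it.

Put $A(t)=U(t)\cap V_\infty$. Let $\zeta$ be the time of the first release by a node of $V_\infty$. Let $\sigma$ be the first time at which every node of $V_\infty$ belongs to $A(t)$ or has a neighbor in it. Since $\psi_i(x)\to0$, we have $\mathbb P_{y_n}\{\zeta\le T\}\to0$ for each fixed $T$. We claim that
$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb P_{y_n}\{\sigma\wedge\zeta>t\}=0.\tag{5}$$

Consider a state reached before $\sigma\wedge\zeta$, with $A(\cdot)=A$. Some nonempty node $h\in V_\infty\setminus A$ has no neighbor in $A$. Let $W$ consist of the nodes outside $V_\infty$ that have no neighbor in $A$. Until $A(\cdot)$ changes, all nodes outside $A\cup W$ are inactive. Hence $W$ evolves as an isolated network, and $h$ is eligible whenever all of $W$ is inactive.

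Couple this evolution with an isolated copy of $W$ that runs forever, and let $D(t)$ be the time in $[0,t]$ during which the copy is entirely inactive. The activation clock of $h$ contains an independent Poisson clock of rate $\nu$. The probability that $A(\cdot)$ stays unchanged for a time $t$ is therefore at most $\mathbb Ee^{-\nu D(t)}$.

The copy is positive recurrent by induction. Thus this bound tends to zero as $t\to\infty$, uniformly over bounded initial queue lengths in $W$. The queue lengths outside $V_\infty$ are tight at any tight sequence of times, and $A(\cdot)$ changes at most $N$ times before $\zeta$. Repeated use of the strong Markov property gives (5).

Choose $t$ so that the upper limit in (5) is at most $\epsilon/2$, and fix an integer $T>t$. The event
$$\mathcal E=\Big\{\sigma\le t,\quad \zeta>T,\quad \min_{i\in V_\infty}Z_i(T)>\sum_{i\notin V_\infty}Z_i(T)\Big\}$$
has probability at least $1-\epsilon/2-o(1)$.

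On $\mathcal E$, a clique $K$ attaining $L(T)$ must meet $A(\sigma)$. Otherwise Lemma 1 would allow us to add a node of $A(\sigma)$ to $K\cap V_\infty$, producing a clique heavier than $K$. So a node of $K$ is active throughout $[t,T]$. By (1),
$$L(T)-L(0)\le(1-\epsilon)T-(T-t)\mathbf 1_{\mathcal E}+\sum_i|M_i(T)|.$$
Consequently
$$\limsup_{n\to\infty}\mathbb E_{y_n}[L(T)-L(0)]\le-\epsilon T/2+t+C\sqrt T,$$
which contradicts (4) for large $T$. ∎

## IV. Fluid-scale dynamics for the four-node path

Now suppose that $G$ contains an induced path $P=\{a,b,c,d\}$, with edges $ab$, $bc$ and $cd$. The remaining nodes are called *outside nodes*. Their connections to $P$ and to each other are arbitrary.

### A. Description of an expanding cycle

We begin informally, ignoring the outside nodes. With a super-linear activity function, a node keeps the medium until it is empty on the fluid scale. A node that has accumulated traffic for a time $s$ thus transmits for a time $r_is$, where $r_i=\rho_i/(1-\rho_i)$. Define
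$$w_1=r_c+r_cr_d,\qquad w_2=w_1+r_c^2r_d,\qquad \Gamma=r_bw_2,$$
and consider intensities in $(0,1)$ for which
$$r_cr_d<1,\qquad w_1<r_a<w_2,\qquad \Gamma>1.\tag{6}$$

Suppose that $a$ and $c$ have accumulated traffic for one time unit, while $b$ and $d$ are empty. The network then passes through six periods.

| Nodes draining | End of period | Event ending the period |
|---|---|---|
| $a,c$ | $r_c$ | $c$ empties |
| $a,d$ | $w_1$ | $d$ empties |
| $a,c$ | $r_a$ | $a$ empties |
| $c$ | $w_2$ | $c$ empties |
| $b,d$ | $w_2+(r_cr_d)^2$ | $d$ empties |
| $b$ | $w_2+\Gamma$ | $b$ empties |

At the end, $a$ and $c$ have accumulated traffic for a time $\Gamma$, and $b$ and $d$ are empty. The initial state has been reproduced on a larger scale. The loss of capacity comes from timing: node $c$ regains the medium before $a$ finishes, so that $b$ must wait through a second service period of $c$.

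Condition (6) can be met strictly inside the capacity region. Take
$$(\rho_a,\rho_b,\rho_c,\rho_d)=(0.64,\ 0.29,\ 0.50,\ 0.43).\tag{7}$$
Then
$$r_cr_d=\tfrac{43}{57},\qquad w_1=\tfrac{100}{57}<r_a=\tfrac{16}{9}<w_2=\tfrac{143}{57},\qquad\Gamma=\tfrac{4147}{4047}>1.$$
The schedules $\{a,c\}$, $\{b,d\}$ and $\{a,d\}$, used for fractions $0.50$, $0.29$ and $0.14$ of the time, carry this traffic with load $0.93$. Since the inequalities in (6) are strict, they still hold when (7) is multiplied by a factor slightly below 1.

### B. Robustness of the cycle

The next proposition makes this description rigorous and allows light traffic at the outside nodes. Given $\theta,\delta>0$, let $\mathcal G(R)$ be the set of states with
$$|Z_a-\rho_aR|,\ \ |Z_c-\rho_cR|,\ \ Z_b,\ \ Z_d\ \le\theta R,\qquad\sum_{v\notin P}Z_v\le\delta R.$$
The activity state is unrestricted, and $\mathcal G(R)$ is nonempty for large $R$. Put
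$$\bar\psi(x)=\max_{i\in P}\sup_{y\ge x}\psi_i(y).$$

**Proposition 1.** *Assume (6). There are positive constants $\theta<\rho_a$, $\delta$, $\eta$, $H$, $C$ and $\Gamma_1>1$ such that the following holds whenever $\sum_{v\notin P}\rho_v\le\eta$. From any state in $\mathcal G(R)$, except with probability at most*
$$q(R)=C\big(e^{-R/C}+R\,\bar\psi(R/C)\big),$$
*the process enters $\mathcal G(R')$ for some $R'\ge\Gamma_1R$ by time $HR$, and satisfies $\|Z(t)\|\ge R/C$ until it does so.*

The proof is given in Appendix A.

## V. Instability results

### A. Super-linear activity functions

**Theorem 2.** *Let $P$ be an induced path in $G$ whose intensities satisfy (6), and let $\sum_{v\notin P}\rho_v\le\eta$, with $\eta$ as in Proposition 1.*

*(i) If $\psi_i(x)=o(1/x)$ for $i\in P$, then $Y$ is not positive recurrent.*

*(ii) If $\sum_x\bar\psi(x)<\infty$, then $Y$ is transient. Moreover, from every initial state, $\liminf_{t\to\infty}\|X(t)\|/t>0$ with positive probability.*

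*Proof.* Start in $\mathcal G(R_0)$ at time $\sigma_0=0$, and apply Proposition 1 repeatedly. As long as the cycles succeed, we obtain stopping times $\sigma_k$ and scales $R_k\ge\Gamma_1R_{k-1}$ such that $Y(\sigma_k)\in\mathcal G(R_k)$. The scale $R_k$ can be chosen as a function of $Y(\sigma_k)$ and $R_{k-1}$.

(i) Here $q(R)\to0$. Choose $q_0>0$ with $(1-q_0)\Gamma_1>1$, and choose $R_0$ so that $q\le q_0$ on $[R_0,\infty)$. With probability at least $(1-q_0)^k$, the first $k$ cycles succeed, and the network does not empty during them. The expected remaining time to empty is then at least
$$Z_a(\sigma_k)\ge(\rho_a-\theta)\Gamma_1^kR_0.$$
Letting $k\to\infty$ shows that the expected hitting time of the empty state is infinite.

(ii) The function $q(s)/s$ is nonincreasing, and the intervals $(R_k/\Gamma_1,R_k]$ are disjoint. Hence, on every sample path,
$$\sum_kq(R_k)\le\frac{\Gamma_1}{\Gamma_1-1}\int_{R_0/\Gamma_1}^\infty\frac{q(s)}s\,ds.$$
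The right-hand side is less than $1/2$ for large $R_0$. Summing the conditional failure probabilities, we find that all cycles succeed with probability at least $1/2$.

On that event $\|Z(\sigma_k)\|\to\infty$, so $\sigma_k\to\infty$. For $t\in[\sigma_k,\sigma_{k+1}]$ we have
$$\|Z(t)\|\ge R_k/C,\qquad t\le H\sum_{j\le k}R_j\le\frac{H\Gamma_1}{\Gamma_1-1}R_k.$$
This proves linear growth and transience. Irreducibility extends the conclusion to all initial states. ∎

### B. Linear activity functions

When $\psi_i(x)\asymp1/x$, releases occur on the fluid scale and can break up the above cycle. A node still has a fair chance of holding the medium for a time comparable to its workload, however.

**Lemma 2.** *Suppose that $\psi_i(x)\le k_2/x$ for all $x\ge1$ and all $i$ in a set $A$. There is $p_0>0$, independent of the traffic vector, with the following property. If $z>0$ and all nodes of $A$ are initially active with workload at least $z$, then they all remain active on $[0,z/2]$ with probability at least $p_0$.*

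*Proof.* While $Z_i\ge z/4$, node $i$ releases at rate at most $k_2/Z_i\le4k_2/z$. By (1) and (2), the probability that one of these workloads falls below $z/4$ by time $z/2$ is at most $Ce^{-z/C}$. The required probability is thus at least $e^{-2k_2|A|}-Ce^{-z/C}$. It is also at least $e^{-\beta z/2}$, since there may be no transition at all. The first bound handles large $z$, and the second handles bounded $z$. ∎

We now exploit the releases themselves. For $0<\epsilon\le1/4$, take
$$\rho_i=\tfrac12-\epsilon\quad(i\in P),\qquad\sum_{v\notin P}\rho_v\le\epsilon.\tag{8}$$
The load is at most $1-\epsilon$, and all three edges of $P$ are nearly saturated. Call the activity states $\{a,c\}$ and $\{b,d\}$ *efficient*, and let $B(t)$ be the time in $[0,t]$ spent in other activity states. The next lemma, proved in Appendix B, shows that this time does not become negligible as $\epsilon\downarrow0$.

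**Lemma 3.** *Suppose that $\psi_i(x)\asymp1/x$ for $i\in P$. There is $p>0$ such that, for all traffic vectors (8), each initial state $y$ admits a time $h(y)\in[1,1+\|Z(0)\|]$ with $\mathbb E_yB(h(y))\ge p\,h(y)$.*

**Theorem 3.** *Let $P$ be an induced path in $G$, with $\psi_i(x)\asymp1/x$ for $i\in P$. If (8) holds with $\epsilon$ sufficiently small, then $\limsup_{t\to\infty}\|X(t)\|/t>0$ with positive probability, and $Y$ is not positive recurrent.*

*Proof.* Suppose that $\|X(t)\|/t\to0$ almost surely. Then $I_i(t)/t\to\rho_i$ by (1). In an inefficient state, either an outside node is active or some edge of $P$ has no active endpoint. Hence
$$\limsup_{t\to\infty}B(t)/t\le\epsilon+3\cdot2\epsilon=7\epsilon.$$

Define $\sigma_0=0$ and $\sigma_{k+1}=\sigma_k+h(Y(\sigma_k))$, and let $s(t)$ be the last of these times in $[0,t]$. The event $\{\sigma_{k+1}\le t\}$ is determined at time $\sigma_k$. Applying Lemma 3 on this event and summing over $k$ gives
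$$\mathbb EB(t)\ge p\,\mathbb Es(t).$$
Also $t-s(t)\le1+\sup_{u\le t}\|Z(u)\|=o(t)$ almost surely. Since $B(t)/t$ and $s(t)/t$ are bounded, it follows that $p\le7\epsilon$. This is false for small $\epsilon$.

Finally, positive recurrence would imply $\|X(t)\|/t\to0$. Indeed, the ratio of consecutive return times to the empty state would tend to 1, and $\|X(t)\|$ is at most the number of arrivals since the last return. ∎

### C. Characterization of the maximally stable networks

We can now state our main result.

**Theorem 4.** *Suppose that either $\psi_i(x)=o(1/x)$ for all $i$, or $\psi_i(x)\asymp1/x$ for all $i$. Then the network is maximally stable if and only if $G$ is a cograph.*

*If $G$ is not a cograph and $\psi_i(x)=O(x^{-\gamma})$ for all $i$ and some $\gamma>1$, then $Y$ is transient for some positive traffic vector of load less than $0.93$.*

*Proof.* Cographs are covered by Theorem 1. Any other graph contains an induced path $P$ on four nodes. In the linear case, apply Theorem 3. In the super-linear case, give $P$ a slightly reduced multiple of (7), give the outside nodes sufficiently small positive intensities, and apply Theorem 2. Part (ii) of that theorem yields the last assertion. ∎

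### D. The broken-diamond network

The broken diamond has nodes $1,\dots,6$, and its only nonadjacent pairs are $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and $\{4,5\}$. It contains the induced path $5,3,6,4$, so Theorem 4 applies. The traffic vectors used above differ from those in [11], however, and we now treat the latter as well.

Let $\rho_i=\rho\kappa_i$, where $0<\kappa_i\le1$ and
$$\max\{\kappa_1,\kappa_2\}+\kappa_3+\kappa_6=1.\tag{9}$$
By relabeling we may assume that $\kappa_1\ge\kappa_2$. Put $L=Z_1+Z_3+Z_6$, and let $B^*(t)$ be the time in $[0,t]$ during which the clique $\{1,3,6\}$ is entirely inactive. By (1),
$$L(t)=L(0)-(1-\rho)t+B^*(t)+M_1(t)+M_3(t)+M_6(t).\tag{10}$$

**Lemma 4.** *Suppose that $\psi_4(x)$ and $\psi_5(x)$ are $O(1/x)$. There are $H,p>0$ such that $\mathbb EB^*(HR)\ge pR$ for all $\rho\in[1/2,1]$ and all initial states with $R=L(0)$ sufficiently large.*

The proof is given in Appendix B.

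**Theorem 5.** *Consider the broken diamond with traffic $\rho\kappa$ satisfying (9). Suppose that $\psi_4(x)$ and $\psi_5(x)$ are $O(1/x)$, the other release probabilities being arbitrary. Then there is $\rho^*<1$ such that $Y$ is transient for all $\rho\in(\rho^*,1]$.*

*Proof.* Put $\bar p=p/(1+H)<1$ and $\xi=\bar p/4$. Choose $\rho^*\in[1/2,1)$ with $(1-\rho^*)H\le\xi$. Given $L(0)=R$, let $\sigma$ be the minimum of $HR$ and the first zero of $L$. By (2) and (10), except with probability $Ce^{-R/C}$,
$$L(t)\ge(1-2\xi)\big(R+B^*(t)\big)\qquad\text{for all }t\le HR,$$
and in that case $\sigma=HR$. For $0\le u\le H$ we have $1/(1+u)\le1-u/(1+H)$. Lemma 4 therefore gives
$$\mathbb E\frac1{1+L(\sigma)}\le\frac{1-\bar p}{(1-2\xi)R}+Ce^{-R/C}\le\frac1{1+R}$$
for all $R\ge R_0$, say.

Iterate this sampling rule, stopping when a sampled value of $L$ is below $R_0$. The sampled values of $1/(1+L)$ form a nonnegative supermartingale. The probability of ever stopping is thus at most $(1+R_0)/(1+L(0))$. If we never stop, the sampling times tend to infinity and $L$ never vanishes. Hence, for large $L(0)$, the empty state is avoided forever with positive probability. ∎

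Theorem 5 contains the main theorem of [11], which assumes $f_i\equiv1$, release probabilities $o(x^{-\gamma})$ with $\gamma>1$ at all six nodes, and $\kappa_3-\kappa_4=\kappa_6-\kappa_5>0$.

## VI. Stability of the four-node path for smaller exponents

We finally show that Theorem 4 does not extend to any exponent below 1. Let $G=P$, and suppose that $\psi_i(x)\asymp x^{-\gamma}$ at all four nodes, with $0<\gamma<1$.

Take initial states with $\|Z(0)\|=R\to\infty$, and scale time, workloads and the occupation times of the activity states by $R$. The scaled occupation times are 1-Lipschitz. By (1) and (2), the scaled processes therefore have weak subsequential limits, called fluid limits. Each limit $z$ is Lipschitz and satisfies
$$z_i'(t)=\rho_i-\sum_{s\ni i}\pi_s(t)$$
almost everywhere, where $\pi_s$ is the derivative of the limiting occupation time of activity state $s$. Call $t>0$ *regular* if all these derivatives exist. Say that $i$ is *free* in $s$ if $s$ contains neither $i$ nor a neighbor of $i$.

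**Lemma 5.** *Almost surely, a fluid limit has the following properties at every regular time.*

*(i) If $z_i>0$ and $i$ is free in $s$, then $\pi_s=0$.*

*(ii) If $z_i>0$, $z_j=0$, $j\in s$, and $i$ is free in $s\setminus\{j\}$, then $\pi_s=0$.*

*(iii) If $z_b,z_d>0$ and $z_a=0$, then $\pi_{\{c\}}=0$. Symmetrically, if $z_a,z_c>0$ and $z_d=0$, then $\pi_{\{b\}}=0$.*

The proof is given in Appendix C.

**Theorem 6.** *The four-node path is maximally stable if $\psi_i(x)\asymp x^{-\gamma}$ at all nodes, with $0<\gamma<1$.*

*Proof.* Let the load be $1-\epsilon$, and consider a regular time with $z\ne0$. Coordinates that vanish at this time have zero derivative. We show that $\|z\|'\le-\epsilon$.

Suppose first that the positive coordinates are exactly $z_b$ and $z_c$. The states containing neither $b$ nor $c$ are $\emptyset$, $\{a\}$, $\{d\}$ and $\{a,d\}$. Part (i) of Lemma 5 excludes the first three, and part (ii) excludes the last. Thus $\|z\|'=\rho_b+\rho_c-1\le-\epsilon$.

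In all other cases, we claim that
$$z_a+z_b>0\quad\Longrightarrow\quad(z_a+z_b)'=\rho_a+\rho_b-1.$$
We must exclude the states $\emptyset$, $\{c\}$ and $\{d\}$. If $z_a>0$, part (i) does so. If $z_a=0<z_b$, part (i) excludes $\emptyset$ and $\{d\}$. The state $\{c\}$ is then excluded by part (ii) if $z_c=0$. If $z_c>0$, then necessarily $z_d>0$, and part (iii) applies. The symmetric claim holds for $z_c+z_d$, so again $\|z\|'\le-\epsilon$.

Every fluid limit thus vanishes at time $1/\epsilon$. The scaled workloads are uniformly integrable, being bounded by the initial workload plus the arrivals. Hence
$$\mathbb E\|Z(\lceil R/\epsilon\rceil)\|=o(R),$$
uniformly over initial states with $\|Z(0)\|=R$. As in [8], positive recurrence follows, here by (3) with $L=\|Z\|$. ∎

**Corollary 1.** *If $\psi_i(x)\asymp x^{-\gamma}$ at all nodes, with $\gamma>0$, then the four-node path is maximally stable if and only if $\gamma<1$.*

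## VII. Concluding remarks

For linear and for super-linear activity functions, the induced four-node path is the only obstruction to maximum stability. Theorems 1 and 4 also show that the cographs are exactly the graphs on which *every* choice of release probabilities tending to zero is maximally stable.

Several questions are not settled here. We do not claim that $0.93$ is the smallest load at which the path can be unstable. Theorem 3 rules out positive recurrence and sublinear growth, but does not assert transience. Theorem 4 does not cover rules for which $x\psi_i(x)$ oscillates between zero and a positive level. Finally, for a fixed exponent $0<\gamma<1$ the maximally stable graphs strictly include the cographs, and it would be interesting to characterize them.

## Appendix A. Proof of Proposition 1

### A.I. Typical sample paths

Put $H=w_2+\Gamma+1$ and $\Gamma_1=(1+\Gamma)/2$. The constants implicit in $O(\cdot)$ below depend only on $\rho_a,\dots,\rho_d$. We will take $\theta$ small, and then $\delta$ small relative to $\theta$. Given $\delta$, choose $\eta,\xi>0$ with
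$$2\xi\le\delta,\qquad\eta H+N\xi\le\delta\min\{1,\Gamma_1-1\}.$$

Call a sample path *typical* if the following conditions hold on $[0,HR]$.

1. $|M_i(t)|\le\xi R$ for all $i$ and $t$.
2. No node of $P$ releases the medium leaving behind a workload above $\delta R$.
3. No node of $P$ is eligible for a total time exceeding $\delta R$ within an interval throughout which it is inactive.

Condition 1 fails with exponentially small probability, by (2). A release violating condition 2 occurs at rate at most $\sum_{i\in P}\mu_i\bar\psi(\mu_i\delta R)$.

If condition 3 fails, then starting from some multiple of $\delta R/2$, a node accumulates $\delta R/2$ units of eligible time without activating. This has probability at most $4(2H/\delta+1)e^{-\nu\delta R/2}$.

A path is therefore typical except with probability at most $q(R)$. The rest of the proof is deterministic.

### A.II. Draining, capture and empty queues

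Fix a typical path starting in $\mathcal G(R)$. Measure time in units of $R$, and write $z_i(t)=Z_i(Rt)/R$. Let $\tau_i(s,t)$ be the scaled time that $i$ is active in $[s,t]$. For $0\le s\le t\le H$,
$$|z_i(t)-z_i(s)-\rho_i(t-s)+\tau_i(s,t)|\le\delta.\tag{11}$$
Summing (1) over the outside nodes gives
$$\sum_{v\notin P}\tau_v(0,H)\le2\delta,\qquad\sum_{v\notin P}z_v(t)\le\Gamma_1\delta.\tag{12}$$

The following properties hold for $i\in P$, on intervals contained in $[0,H]$.

**(a) No idling.** *If $i$ is nonempty and inactive throughout an interval, then its neighbors in $P$ are simultaneously inactive for a total time of at most $3\delta$ in that interval.*

This follows from condition 3 and (12).

**(b) Draining.** *If $i$ is active at $s$ and $z_i(s)>\delta$, then it remains active until the first time $t$ at which $z_i(t)\le\delta$. Moreover, $t=s+z_i(s)/(1-\rho_i)+O(\delta)$.*

This follows from condition 2 and (11). We say that $i$ *drains at* $t$.

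**(c) Capture.** *Let $z_i(s)>0$, let $j$ be a neighbor of $i$ in $P$, and put $\ell=(z_j(s)+5\delta)/(1-\rho_j)$. Suppose that the other neighbor of $i$ in $P$, if there is one, is inactive on $[s,s+\ell]$. Then $i$ is active at some time in $[s,s+\ell]$.*

Indeed, (11) and $z_j\ge0$ show that $j$ is inactive for a time of at least $(1-\rho_j)\ell-z_j(s)-\delta=4\delta$ in this interval. Now apply (a).

**(d) Remaining empty.** *If $z_i(s)\le\delta$ and the neighbors of $i$ in $P$ are inactive on $[s,t)$, then $z_i(t)\le6\delta$.*

Suppose that $z_i(t)>\delta$, and let $s'\le t$ be the last time at which $z_i$ crossed above $\delta$. By (11), jumps have size at most $\delta$, so $z_i(s')\le2\delta$. Node $i$ does not release on $[s',t]$. It is therefore inactive only on an initial part of that interval, whose length is at most $3\delta$ by (a). Now (11) gives the bound.

### A.III. One cycle

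Write $\approx$ for equality up to $O(\theta)$. By (6), all strict comparisons below are valid for small $\theta$, and all times lie in $[0,H]$.

*Service of node $a$.* Since $z_b(0)\le\theta$, property (c) shows that $a$ is active at some time $s_a=O(\theta)$. By (b), it drains at $t_a\approx r_a$. Node $b$ is inactive on $[s_a,t_a)$.

*Alternation of nodes $c$ and $d$.* We have $z_d(s_a)=O(\theta)$, and $b$ is blocked. By (c), node $c$ is active at some time $O(\theta)$, and it drains at $t_1\approx r_c$.

Then $z_d(t_1)\approx\rho_dr_c$. By (c), node $d$ is active within $O(\delta)$ after $t_1$, and it drains at $t_2\approx w_1$.

At that time $z_c(t_2)\approx\rho_cr_cr_d$. Since $w_1<r_a$, node $b$ remains blocked long enough for (c) to apply again. Thus $c$ is active within $O(\delta)$ after $t_2$, and in particular before $t_a$. It drains at $t_3\approx w_2$, and $t_3>t_a$.

Node $b$ has now been blocked throughout $[s_a,t_3)$, first by $a$ and then by $c$. Using (11), and (d) for node $a$, we obtain
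$$z_a(t_3)\le6\delta,\qquad z_b(t_3)\approx\rho_bw_2,\qquad z_c(t_3)\le\delta,\qquad z_d(t_3)\approx\rho_dr_c^2r_d.$$

*Service of nodes $b$ and $d$.* By (c), node $d$ is active within $O(\delta)$ after $t_3$. It drains at $t_4\approx w_2+(r_cr_d)^2$ and blocks $c$ until then. Applying (c) with $i=b$ and $j=a$, we find that $b$ is also active within $O(\delta)$ after $t_3$. It drains at $t_5\approx w_2+\Gamma$, and $t_5>t_4$.

Put $D=t_5-t_3$. Then $D\approx\Gamma$, so $D\ge\Gamma_1$ for small $\theta$. Nodes $a$ and $c$ are blocked during all but $O(\delta)$ of $[t_3,t_5]$, and (d) applies to $d$ on $[t_4,t_5]$. Hence
$$z_a(t_5)=\rho_aD+O(\delta),\qquad z_c(t_5)=\rho_cD+O(\delta),\qquad z_b(t_5)\le\delta,\qquad z_d(t_5)\le6\delta.$$
These errors are $O(\delta)$ rather than $O(\theta)$, because the initial error affects only the new scale $D$. Take $\delta$ so small that they are at most $\theta$. Together with (12), this gives $Y(Rt_5)\in\mathcal G(DR)$.

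Finally, (11) and the above description show that $z_a$ is bounded below by a positive constant on $[0,r_a/2]$. The same holds for $z_b$ on $[r_a/2,w_2+\Gamma/2]$, and for $z_a$ on $[w_2+\Gamma/2,t_5]$. Thus $\|Z\|\ge R/C$ throughout the cycle. ∎

## Appendix B. Lower bounds on inefficient time

### B.I. Proof of Lemma 3

All constants below are uniform over the traffic vectors (8). Let $p_0$ be valid in Lemma 2 for every subset of $P$, and let $R_0\ge1$ be a large constant.

If the initial activity state is inefficient, take $h=1$. With probability at least $e^{-\beta}$ no transition occurs in $[0,1]$, and then $B(1)=1$.

By symmetry, it remains to consider $U(0)=\{a,c\}$. Put $R=Z_c(0)$. If $R\le R_0$, again take $h=1$. With probability bounded away from zero, node $c$ completes transmissions until it releases, does so before time $1/2$, and no other transition occurs in $[0,1]$. In that case $B(1)\ge1/2$.

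For $R>R_0$, take $h=R$. Let $\mathcal N$ be the event that $|M_i(t)|\le R/256$ for all $i$ and all $t\le R$. By (2), we can choose $R_0$ so that $\mathbb P(\mathcal N^c)\le p_0/2$.

*Case 1: $Z_a(0)\le R/8$.* With probability at least $p_0/2$, the event $\mathcal N$ occurs and $c$ remains active on $[0,R/2]$. By (1), we then have
$$I_a(R/2)\le R/8+R/4+R/256.$$
Whenever $c$ is active and $a$ is not, the state is inefficient. Hence $B(R)\ge R/16$ on this event.

*Case 2: $Z_a(0)>R/8$.* Let $\tau$ be the time of the first release by $a$ or $c$. By Lemma 2, the event $\mathcal E=\mathcal N\cap\{\tau>R/16\}$ has probability at least $p_0/2$. On $\mathcal E$, for $t\in[R/32,R/16]$, equation (1) gives
$$Z_a(t)\ge R/256,\qquad Z_d(t)\ge R/256,\qquad Z_c(t)\le2R.\tag{13}$$

Let $\mathcal F$ be the event that $\tau\in[R/32,R/16]$, that the releasing node is $c$, and that just before $\tau$ both $U=\{a,c\}$ and (13) hold. Under (13), node $c$ releases at rate at least $k_1/(2R)$. The compensation formula gives
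$$\mathbb P(\mathcal F)\ge\frac{k_1}{2R}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{R/32}^{R/16}\mathbf 1\{U(t)=\{a,c\}\}\,dt\Big]\ge\frac{k_1}{2R}\Big(\frac{p_0R}{64}-\mathbb EB(R)\Big).$$
Thus either $\mathbb EB(R)\ge p_0R/128$, and we are done, or $\mathbb P(\mathcal F)\ge k_1p_0/256$.

On $\mathcal F$ we have $U(\tau)=\{a\}$, and $d$ is eligible. With conditional probability at least $\nu/\beta$, the next transition activates $d$. By Lemma 2, both $a$ and $d$ then remain active for a time $R/512$ with probability at least $p_0$. If all this happens, the state is inefficient throughout $[\tau,\tau+R/512]\subset[0,R]$. Therefore
$$\mathbb EB(R)\ge\frac{k_1p_0}{256}\cdot\frac{\nu p_0}{\beta}\cdot\frac R{512}.$$
Taking the smallest of the constants obtained proves the lemma. ∎

### B.II. Proof of Lemma 4

Put $n=\lceil6R/\kappa_1\rceil$ and $t_1=KR>n+1$, where $K$ is a large constant. We will take $H>K$ and $p\le1$, so we may assume that $\mathbb EB^*(t_1)\le R$. Then (10) gives $\mathbb EL(t)\le2R$ for $t\le t_1$. By (1),
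$$\mathbb EI_1(n)\ge\rho_1n-2R\ge R.$$

For $1\le k\le n$, call the interval $[k,k+1]$ *marked* if node 1 is active throughout it and nodes 4 and 5 each receive a packet in it. For every $t\in[k-1,k]$, this has probability at least $p_1\mathbb P\{1\in U(t)\}$, where
$$p_1=e^{-2\mu_1}\big(1-e^{-\mu_4\kappa_4/2}\big)\big(1-e^{-\mu_5\kappa_5/2}\big).$$
Integrating over $t$ and summing over $k$, we find that the expected number of marked intervals is at least $p_1R$.

A *spell* is a maximal interval during which node 1 or node 2 is active. Let $e_j$ be the end of the $j$-th spell, and let $m_j\le n$ be the number of marked intervals in it.

If a spell containing a marked interval has not ended by $t_1$, then node 3 is inactive throughout $[n,t_1]$. By (1), (2) and Markov's inequality, the probability of this event is at most
$$\frac{2R+C\sqrt{t_1}}{\rho_3(t_1-n)}.$$
Choose $K$ so that this is at most $p_1R/(2n)$ for all large $R$. Then
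$$\mathbb E\sum_jm_j\mathbf 1\{e_j\le t_1\}\ge p_1R/2.\tag{14}$$

At the stopping time $e_j$, no node is active, $m_j$ is known, and $X_4,X_5\ge m_j$. Suppose that $m_j\ge1$, and put $\bar\mu=\max\{\mu_4,\mu_5\}$. With conditional probability at least $(\nu/\beta)^2$, the next two transitions activate nodes 4 and 5. By Lemma 2, both then remain active for a time $m_j/(2\bar\mu)$ with probability at least $p_0$.

If this happens, the whole interval $[e_j,e_j+m_j/(2\bar\mu)]$ counts toward $B^*$ and precedes the next spell. The intervals so obtained are disjoint. For $e_j\le t_1$ they lie in $[0,t_1+n/(2\bar\mu)]$, which is contained in $[0,HR]$ for a suitable constant $H$. By (14),
$$\mathbb EB^*(HR)\ge\frac{\nu^2p_0p_1}{4\beta^2\bar\mu}\,R.\qquad∎$$

## Appendix C. Proof of Lemma 5

Fix an interval $\Delta$ with rational endpoints and length $\ell$. In the unscaled interval $R\Delta$, let $O_s$ be the time spent in activity state $s$. Let $N_{s,s'}$ be the number of transitions from $s$ to $s'\ne s$, and let $\Lambda_{s,s'}$ be their integrated rate.

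For $u=\pm1$, the variable $\exp(uN_{s,s'}-(e^u-1)\Lambda_{s,s'})$ has mean at most 1. By Markov's inequality, with probability $1-O(1/R)$ we have, for all $s,s'$,
$$N_{s,s'}\le2\Lambda_{s,s'}+2\log R,\qquad\Lambda_{s,s'}\le2N_{s,s'}+2\log R.\tag{15}$$
Use Skorokhod's representation, and pass to a subsequence with $\sum1/R<\infty$. Then, almost surely, the scaled processes converge locally uniformly, and for every rational $\Delta$ the bounds (15) hold for all large $R$. We fix such a realization.

Let $t$ be regular, and let $\delta>0$. Choose $\Delta$ around $t$ so small that the following holds on $R\Delta$ for all large $R$:

- if $z_i(t)=0$, then $Z_i\le\delta R$;
- if $z_i(t)>0$, then $Rz_i(t)/2\le Z_i\le2Rz_i(t)$.

The constants below may depend on $z(t)$, but not on $\delta$ or $\Delta$. All estimates hold for $R$ sufficiently large.

*(i)* If $z_i(t)>0$, node $i$ releases at rate at most $CR^{-\gamma}$. By (15), it releases at most $C\ell R^{1-\gamma}$ times. Its number of activations exceeds its number of releases by at most one. It activates at rate at least $\nu$ in any state in which it is free, so (15) gives
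$$O_s\le C\ell R^{1-\gamma}\qquad\text{if $i$ is free in $s$.}\tag{16}$$
Dividing by $R$ proves (i).

*(ii)* Suppose that $j\in s$ and that $Z_j\le xR$ on $R\Delta$, where $x>0$. Transitions from $s$ to $s\setminus\{j\}$ occur at rate at least $(xR)^{-\gamma}/C$. Their number is at most one more than the number of exits from $s\setminus\{j\}$, and these exits occur at rate at most $\beta$. Two applications of (15) give
$$O_s\le C(xR)^\gamma\big(O_{s\setminus\{j\}}+\log R\big).\tag{17}$$
Under the assumptions of (ii), take $x=\delta$ and use (16) to obtain
$$O_s\le C\delta^\gamma\ell R.\tag{18}$$
Divide by $\ell R$, let $R\to\infty$, and shrink $\Delta$ to $t$. This gives $\pi_s(t)\le C\delta^\gamma$, and $\delta$ is arbitrary.

*(iii)* Suppose that $z_b(t),z_d(t)>0$ and $z_a(t)=0$. Consider the family of activity states containing $b$ or $d$. The only transitions that leave this family are
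$$\{b\}\to\emptyset,\qquad\{d\}\to\emptyset,\qquad\{a,d\}\to\{a\}.$$
Each has rate at most $CR^{-\gamma}$. By (16) and (18),
$$O_{\{b\}}+O_{\{d\}}\le C\ell R^{1-\gamma},\qquad O_{\{a,d\}}\le C\delta^\gamma\ell R.$$
By (15), the family is therefore left at most $C\delta^\gamma\ell R^{1-\gamma}$ times.

The number of entrances is at most one larger, and the family is entered from $\emptyset$ at rate at least $\nu$. Using (15) once more, we obtain
$$O_\emptyset\le C\delta^\gamma\ell R^{1-\gamma}.$$
Now apply (17) with $s=\{c\}$ and $x=2z_c(t)+1$, taking $\delta\le1$. This yields $O_{\{c\}}\le C\delta^\gamma\ell R$, and $\pi_{\{c\}}(t)=0$ follows as in (ii). The other assertion follows by reflecting the path. ∎

## References

[1] S. C. Borst, F. den Hollander, F. R. Nardi and M. Sfragara, "Wireless random-access networks with bipartite interference graphs," arXiv:2001.02841.

[2] N. Bouman, S. C. Borst, J. S. H. van Leeuwaarden and A. Proutière, "Backlog-based random access in wireless networks: fluid limits and delay issues," *Proc. ITC 23*, 2011.

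[3] M. Bramson, "Instability of FIFO queueing networks," *Ann. Appl. Probab.* 4, 1994.

[4] E. Castiel, "Fluid limits for queue-based CSMA with polynomial rates, homogenization and reflection," arXiv:2011.06397.

[5] E. Castiel, S. Borst, L. Miclo, F. Simatos and P. Whiting, "Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms," arXiv:1904.03980.

[6] D. G. Corneil, H. Lerchs and L. Stewart Burlingham, "Complement reducible graphs," *Discrete Appl. Math.* 3, 1981.

[7] D. G. Corneil, Y. Perl and L. K. Stewart, "A linear recognition algorithm for cographs," *SIAM J. Comput.* 14, 1985.

[8] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models," *Ann. Appl. Probab.* 5, 1995.

[9] G. Fayolle, V. A. Malyshev and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*, Cambridge University Press, 1995.

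[10] M. Feuillet, A. Proutière and P. Robert, "Random capture algorithms: fluid limits and stability," *Proc. Information Theory and Applications Workshop*, 2010.

[11] J. Ghaderi, S. Borst and P. Whiting, "Queue-based random-access algorithms: fluid limits and stability issues," *Stochastic Systems* 4, 81–156, 2014; arXiv:1302.5945.

[12] J. Ghaderi and R. Srikant, "On the design of efficient CSMA algorithms for wireless networks," *Proc. IEEE CDC*, 2010.

[13] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.* 18, 2010.

[14] S. P. Meyn, "Transience of multiclass queueing networks via fluid limit models," *Ann. Appl. Probab.* 5, 1995.

[15] S. Rajagopalan, D. Shah and J. Shin, "Network adiabatic theorem: an efficient randomized protocol for contention resolution," *Proc. ACM SIGMETRICS*, 2009.

[16] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.* 28, 1992.

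[17] D. Shah and J. Shin, "Randomized scheduling algorithm for queueing networks," *Ann. Appl. Probab.* 22, 2012.
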